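# THE QUASI-POLYNOMIAL COMPLEXITY OF SOLVING MONOTONE COMPLEMENTARITY PROBLEMS FROM INEXACT SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a solvable complementarity problem with a monotone Lipschitz mapping $F$ can be solved approximately from the signs of the components $F_i(x)$ alone, given a bound on the distance to a solution. The signs may be wrong on components whose total modulus is at most a fixed fraction $\eta<1/2$ of the residual. The method uses no function value, merit function or line search. It reduces the normalized residual, averaged over components and iterates, to $\varepsilon$ in $\exp(O(\ln^2(1/\varepsilon)))$ steps, independently of the dimension $n$. For a strongly monotone problem with condition number $\kappa$, it halves the error bound every $\exp(O(\ln^2(2n\kappa)))$ steps. For every fixed $\eta\in(0,1/2)$ we prove that any method, even a randomized one, needs $\exp(\Omega(\ln^2 n))$ steps on some problems with $\kappa\le n$ and $\varepsilon=1/n$. For inexact signs the squared logarithm is therefore the true order of the exponent.

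*Key words:* Nonlinear complementarity, monotone mapping, sign information, fractional summation, lower bound.

## 1. Introduction

Given $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

A monotone mapping need not be a gradient, so the problem comes with no objective function. A classical remedy is to construct a merit function, as in Fukushima [5] and Taji, Fukushima and Ibaraki [13]. Li and Zeng [9] proposed a penalty-type merit function that needs no projection. They also reduced the dimension of the Newton subproblem by a sign test: the variable $x_i$ is sent to zero when $F_i(x)>0$, and a linear complementarity problem is solved in the other variables. Their subproblem and their line search still use the values of $F$.

We ask how much the sign test achieves by itself. The signs are the information that survives a rescaling of each $F_i$ by an unknown positive function of $x$. They are what one learns from the direction in which each one-dimensional subproblem moves its variable, or from a market that reports only shortage or surplus.

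If $F$ is the gradient of a smooth strongly convex function, signs suffice for an efficient method, because the objective can be decreased one coordinate at a time; compare Jamieson, Nowak and Recht [7]. This argument is not available in the asymmetric case. Generalized bisection methods [15] use only signs, but work with $2^n$ sign patterns. The extragradient method [8] needs the values of $F$. Vasin et al. [14] proved that it tolerates a Euclidean relative error of order $\kappa^{-1/2}$ on strongly monotone equations with condition number $\kappa$, and a sign vector is far less accurate than that. We know of no published subexponential bound for solving general monotone Lipschitz problems from signs.

Throughout, $\|\cdot\|$ is the Euclidean norm. The operations $\min$, $\operatorname{sgn}$ and $y_+=\max\{y,0\}$ act componentwise.

**Assumption (A).** NCP($F$) has a solution $x^*$, and there are constants $\mu\ge0$ and $L>0$ such that for all $x,y\ge0$,

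$$[F(x)-F(y)]^T(x-y)\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

If $\mu>0$ we put $\kappa=L/\mu$. The residual of (1.1) at $x\ge0$ is

$$\Phi(x)=\min\{Lx,F(x)\}.$$

For $0\le\eta<1/2$, we call $s\in\{-1,0,1\}^n$ an *$\eta$-sign vector* at $x$ if

$$\sum_{i:\ s_i\ne\operatorname{sgn}F_i(x)}|F_i(x)|\le\eta\|\Phi(x)\|_1. \tag{1.2}$$

Exact signs correspond to $\eta=0$. If $\tilde F(x)$ is an approximate value with

$$\|\tilde F(x)-F(x)\|_1\le\eta\|\Phi(x)\|_1, \tag{1.3}$$

then $\operatorname{sgn}\tilde F(x)$ satisfies (1.2), since $|F_i|\le|\tilde F_i-F_i|$ wherever the two signs differ.

Suppose that (A) holds, that $\eta<1/2$ is fixed, and that we know $x^0\ge0$ and $R$ with $\|x^0-x^*\|_\infty\le R$. Our results are the following.

1. With one $\eta$-sign vector per step, $\exp(O(\ln^2(2/\varepsilon)))$ steps make the average of $\frac1n\|\Phi(x^t)\|_1$ over the iterates at most $\varepsilon LR$. This holds in every dimension and allows $\mu=0$ (Theorem 3.3).
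2. If $\mu>0$ and $\kappa$ is known, the bound $R$ can be halved every $\exp(O(\ln^2(2n\kappa)))$ steps (Theorem 3.4).
3. If $\eta>0$, both bounds are optimal up to a constant factor in the exponent. Every method needs $\exp(\Omega(\ln^2n))$ steps on some problems with $\kappa\le n$ and $\varepsilon=1/n$, even if it receives approximate values satisfying (1.3) (Theorem 4.5).

The lower bound requires $\eta>0$. We do not determine the optimal complexity for exact signs.

The method adds up past sign vectors with the weights of a fractional integral of very small order; see Lubich [10] for such weights. Its analysis sums monotonicity inequalities between pairs of iterates. This is the multiplier idea of Zames and Falb [17], and related inequalities were applied to monotone games by Zhang, Bao, Lessard and Grosse [18]. We choose the multiplier so that its product with the fractional integral is the exponential of a small multiple of a Hilbert transform. Such an operator changes a bounded sequence very little at almost all times. For this reason the unknown moduli $|F_i|$ do no harm.

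The lower bound uses the familiar device of a chain of hidden random directions [11, 16], here nested to logarithmic depth. A level-by-level amplification also underlies the recent superpolynomial bound for unique sink orientations [1], which concerns a different, combinatorial oracle.

Section 2 turns (1.1) into a penalized equation and states the algorithm. Section 3 proves the upper bounds. Section 4 constructs the test problems that give the lower bound.

## 2. The Penalized Equation and the Algorithm

For a penalty parameter $r\ge L$ and $y\in\mathbb R^n$, define

$$G_r(y)=r\min\{y,0\}+\min\{ry_+,F(y_+)\}. \tag{2.1}$$

Equivalently,

$$G_r(y)=r\,[y-T_r(y)],\qquad T_r(y)=\big(y_+-F(y_+)/r\big)_+. \tag{2.2}$$

The zeros of $G_r$ are thus exactly the solutions of (1.1). The signs of $G_r$ do not depend on $r$, so $r$ will occur only in the analysis.

**Proposition 2.1.** *Let assumption (A) hold and let $r\ge L$.*

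*(i) $G_r$ is $3r$-Lipschitz, and $y\mapsto G_r(y)+\frac{L^2}{2r}y$ is monotone on $\mathbb R^n$.*

*(ii) $\|\Phi(y_+)\|_1\le\|G_r(y)\|_1$ for all $y$.*

*(iii) Let $s$ be an $\eta$-sign vector at $y_+$, and put*

$$d_i=s_i\ \text{ if } y_i>0,\qquad d_i=-1\ \text{ if } y_i\le0. \tag{2.3}$$

*Then $d^TG_r(y)\ge(1-2\eta)\|G_r(y)\|_1$.*

**Proof.** By (A), the mapping $x\mapsto x-F(x)/r$ has Lipschitz constant at most $(1+L^2/r^2)^{1/2}$. The mapping $y\mapsto y_+$ is nonexpansive. Hence $T_r$ has Lipschitz constant at most $1+L^2/(2r^2)$, and (i) follows from (2.2).

Let $x=y_+$ and $G=G_r(y)$. If $y_i\le0$, then

$$G_i=ry_i+\min\{0,F_i(x)\}\le\Phi_i(x)\le0,$$

and $d_iG_i=|G_i|$. If $y_i>0$, then $G_i=\min\{rx_i,F_i(x)\}$ has the sign of $F_i(x)$, and $|\Phi_i(x)|\le|G_i|\le|F_i(x)|$. This proves (ii). It also gives

$$d^TG\ge\|G\|_1-2\sum_{i:\ s_i\ne\operatorname{sgn}F_i(x)}|F_i(x)|,$$

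so (iii) follows from (1.2) and (ii). Q.E.D.

**Algorithm 1.**

*Initial.* Choose $x^0\ge0$, $R>0$ and $\varepsilon\in(0,1)$. Put $\theta=1-2\eta$ and

$$\nu=\Big(\frac{\theta^2\varepsilon}{120}\Big)^2,\qquad p=2\log_2\frac1\nu,\qquad \beta=\frac{\theta}{9p}, \tag{2.4}$$

$$\rho=1-\nu^{1/\beta},\qquad \tau=\frac{4\nu R}{\theta},\qquad N=\lceil\nu^{-2-1/\beta}\rceil. \tag{2.5}$$

Define $b_0=1$ and $b_j=\rho\,\frac{j-1+\beta}{j}\,b_{j-1}$ for $j\ge1$. Set $y^0=x^0$ and $t=0$.

*Step 1.* Obtain an $\eta$-sign vector at $x^t$. Form $d^t$ from it by (2.3) with $y=y^t$.

*Step 2.* Put

$$y^{t+1}=x^0-\tau\sum_{j=0}^{t}b_jd^{t-j},\qquad x^{t+1}=(y^{t+1})_+. \tag{2.6}$$

*Step 3.* Increase $t$ by one. Stop if $t=N$; otherwise return to Step 1.

The same scalar rule acts on every coordinate, and each coordinate uses only its own past signs. The constants $L$ and $\mu$ are not needed.

## 3. Global Convergence and Complexity

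Let $S$ be the shift on bounded sequences indexed by $\mathbb Z$, so that $(Sa)^t=a^{t-1}$. The weights $b_j$ are positive and decreasing, and

$$A:=\sum_{j\ge0}b_jS^j=(I-\rho S)^{-\beta},\qquad \sum_{j\ge0}b_j=(1-\rho)^{-\beta}=\frac1\nu. \tag{3.1}$$

We introduce the multiplier

$$\Lambda=(I-\rho S)^{\beta/2}(I-\rho S^{-1})^{\beta/2}.$$

The fractional powers are defined by binomial series. All these operators are convolutions with summable kernels. They commute, and identities between them can be checked on their Fourier symbols.

**Lemma 3.1.** *There are numbers $c_j=c_{-j}\ge0$ such that*

$$\Lambda=\nu I+\sum_{j\ne0}c_j(I-S^j),\qquad \sum_{j\ne0}|j|c_j\le\nu^{-1/\beta}.$$

**Proof.** The symbol of $\Lambda$ is $|1-\rho e^{i\varphi}|^\beta$. Therefore

$$\Lambda=(1+\rho^2)^{\beta/2}\Big(I-\frac{\rho}{1+\rho^2}(S+S^{-1})\Big)^{\beta/2}.$$

We have $(1-\zeta)^{\beta/2}=1-\sum_{j\ge1}\alpha_j\zeta^j$, where $\alpha_j\ge0$, $\sum_j\alpha_j=1$ and $j\alpha_j\le\beta/2$. Hence the kernel of $\Lambda$ is symmetric and is nonpositive away from the origin. Its sum is $(1-\rho)^\beta=\nu$. This gives the representation.

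The kernel of each factor $(I-\rho S^{\pm1})^{\beta/2}$ has $\ell^1$ norm at most $2$. Its first absolute moment is $\sum_j j\alpha_j\rho^j\le\beta/(2(1-\rho))$. The first absolute moment of the product is therefore at most $2\beta/(1-\rho)\le\nu^{-1/\beta}$. Q.E.D.

We use the following sharp form of the theorem of M. Riesz, due to Bañuelos and Kwaśnicki [2]. For $2\le p<\infty$, convolution with the kernel $1/j$ $(j\ne0)$ has norm $\pi\cot(\pi/(2p))$ on $\ell^p(\mathbb Z)$. This number is at most $2p$. As for every real operator, the norm is the same on real and on complex sequences.

**Lemma 3.2.** *The norm of $\Lambda A-I$ on $\ell^p(\mathbb Z)$ is at most $\theta/8$.*

**Proof.** Since $-\ln(I-\rho S)=\sum_{j\ge1}\rho^jS^j/j$, we have

$$\Lambda A=(I-\rho S)^{-\beta/2}(I-\rho S^{-1})^{\beta/2}=\exp\Big(\frac\beta2H_\rho\Big),\qquad H_\rho=\sum_{j\ne0}\frac{\rho^{|j|}}{j}S^j.$$

The sequence $\rho^{|j|}$ is the average of the sequences $e^{ij\varphi}$ with respect to the Poisson probability measure. Multiplying a kernel by $e^{ij\varphi}$ does not change its operator norm. Thus $H_\rho$ has norm at most $2p$, and the norm of $\Lambda A-I$ is at most

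$$e^{\beta p}-1=e^{\theta/9}-1\le\theta/8.$$

Q.E.D.

**Theorem 3.3.** *Let assumption (A) hold with $\mu\ge0$. Let $0\le\eta<1/2$ and $\|x^0-x^*\|_\infty\le R$. For any choice of the $\eta$-sign vectors, Algorithm 1 satisfies*

$$\frac1N\sum_{t=1}^N\frac{\|\Phi(x^t)\|_1}{n}\le\varepsilon LR. \tag{3.2}$$

*Moreover, with an absolute constant $C$,*

$$N\le\exp\Big(\frac C\theta\ln^2\frac{2}{\theta\varepsilon}\Big). \tag{3.3}$$

**Proof.** Inequality (3.3) follows directly from (2.4) and (2.5). To prove (3.2), we use the normalized quantities

$$\langle a,b\rangle=\frac{a^Tb}{n},\qquad |a|_q=\Big(\frac1n\sum_i|a_i|^q\Big)^{1/q}.$$

They satisfy $|a|_1\le|a|_2\le\|a\|_\infty$.

Put $d^t=0$ for $t<0$ and for $t\ge N$. Extend (2.6) to all $t\in\mathbb Z$ by $y^t=x^0-\tau(Ad)^{t-1}$. Let $z^t=y^t-x^*$ and $D=5R/\theta$, so that $\tau=\frac45\nu D$. By (3.1), and because the $b_j$ decrease from $b_0=1$,

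$$\|z^t\|_\infty\le R+\tau/\nu\le D,\qquad \|z^t-z^{t-1}\|_\infty\le2\tau. \tag{3.4}$$

Choose

$$r=\frac{L}{4\sqrt\nu}\ge L,\qquad \omega=\frac{L^2}{2r},\qquad g^t=G_r(y^t)+\omega z^t.$$

By Proposition 2.1, the mapping $y\mapsto G_r(y)+\omega(y-x^*)$ is monotone and $4r$-Lipschitz. It vanishes at $x^*$. Consequently

$$\langle g^t,z^t\rangle\ge0,\qquad \langle g^t-g^{t'},z^t-z^{t'}\rangle\ge0, \tag{3.5}$$

$$|g^t|_2\le4rD,\qquad |g^t-g^{t-1}|_2\le8r\tau. \tag{3.6}$$

We estimate

$$\Sigma=\sum_{t=1}^N\langle g^t,(\Lambda z)^t\rangle$$

from both sides.

*Lower estimate.* Let $J=\{1,\dots,N\}$. By Lemma 3.1,

$$\Sigma=\nu\sum_{t\in J}\langle g^t,z^t\rangle+\sum_{\substack{t,t'\in J\\ t<t'}}c_{t-t'}\langle g^t-g^{t'},z^t-z^{t'}\rangle+\sum_{t\in J,\ t'\notin J}c_{t-t'}\langle g^t,z^t-z^{t'}\rangle.$$

The first two sums are nonnegative by (3.5). In the third sum, each difference $j=t-t'$ occurs at most $|j|$ times, and each inner product is at least $-8rD^2$. Hence

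$$\Sigma\ge-8rD^2\nu^{-1/\beta}\ge-8rD^2\nu^2N=-10\,\tau N r\nu D. \tag{3.7}$$

*Upper estimate.* Put $e=(\Lambda A-I)d$. Since $\Lambda$ multiplies constant sequences by $\nu$,

$$(\Lambda z)^t=\nu(x^0-x^*)-\tau d^{t-1}-\tau e^{t-1}. \tag{3.8}$$

For the first term we have

$$\nu\langle g^t,x^0-x^*\rangle\le\nu R|g^t|_1=\frac{\tau\theta}{4}|g^t|_1. \tag{3.9}$$

For the second term, let $t\in J$. Proposition 2.1(iii) and (3.4) give $\langle g^{t-1},d^{t-1}\rangle\ge\theta|g^{t-1}|_1-2\omega D$. Together with (3.6), this yields

$$\langle g^t,d^{t-1}\rangle\ge\theta|g^t|_1-2\omega D-16r\tau. \tag{3.10}$$

For the third term, let $\hat e^t_i=e^t_i$ if $|e^t_i|>\theta/4$, and $\hat e^t_i=0$ otherwise. For each coordinate $i$ we have $\sum_t|d^t_i|^p\le N$. Lemma 3.2 therefore gives

$$\sum_t(\hat e^t_i)^2\le\Big(\frac\theta4\Big)^{2-p}\sum_t|e_i^t|^p\le\Big(\frac\theta4\Big)^{2-p}\Big(\frac\theta8\Big)^pN\le2^{-p}N=\nu^2N.$$

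By the Cauchy–Schwarz inequality and (3.6),

$$\sum_{t\in J}|\langle g^t,e^{t-1}\rangle|\le\frac\theta4\sum_{t\in J}|g^t|_1+4r\nu DN. \tag{3.11}$$

Combining (3.8)–(3.11) and using $16\tau\le13\nu D$, we obtain

$$\Sigma\le-\frac{\tau\theta}{2}\sum_{t\in J}|g^t|_1+\tau ND(2\omega+17r\nu).$$

Comparison with (3.7) shows that

$$\frac1N\sum_{t\in J}|g^t|_1\le\frac D\theta(4\omega+54r\nu).$$

By Proposition 2.1(ii), $|\Phi(x^t)|_1\le|g^t|_1+\omega D$. Since $\omega=2L\sqrt\nu$ and $r\nu=L\sqrt\nu/4$, the left side of (3.2) is at most

$$\frac D\theta(5\omega+54r\nu)\le\frac{24DL\sqrt\nu}{\theta}=\frac{120LR\sqrt\nu}{\theta^2}=\varepsilon LR.$$

Q.E.D.

For strongly monotone problems, restarting gives linear convergence.

**Theorem 3.4.** *Let assumption (A) hold with $\mu>0$. Let $0\le\eta<1/2$, $\bar x^0\ge0$ and $\|\bar x^0-x^*\|_\infty\le R$. For $k=0,1,\dots$, run Algorithm 1 from $\bar x^k$ with radius $2^{-k}R$ and $\varepsilon=1/(4n\kappa)$. Let $\bar x^{k+1}$ be the mean of its iterates $x^1,\dots,x^N$. Then*

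$$\|\bar x^k-x^*\|\le2^{-k}R\qquad(k\ge1).$$

*Each run uses at most $\exp\big(C\theta^{-1}\ln^2(8n\kappa/\theta)\big)$ sign vectors.*

**Proof.** We recall the error bound of Pang [12], with its short proof. Let $x\ge0$. The vectors $x-\Phi(x)/L$ and $F(x)-\Phi(x)$ are nonnegative and complementary, and so are $x^*$ and $F(x^*)$. Therefore

$$[F(x)-F(x^*)-\Phi(x)]^T[x-x^*-\Phi(x)/L]\le0.$$

Expanding and applying (A) gives $\mu\|x-x^*\|\le2\|\Phi(x)\|\le2\|\Phi(x)\|_1$.

If $\|\bar x^k-x^*\|_\infty\le2^{-k}R$, then (3.2) and the convexity of the norm give

$$\|\bar x^{k+1}-x^*\|\le\frac2\mu\,n\varepsilon L\,2^{-k}R=2^{-k-1}R.$$

The result follows by induction. Q.E.D.

**Remark 1.** Let $\mu>0$, and let $\xi_i$ solve the one-dimensional complementarity problem in the variable $i$, with the other variables fixed at $x$. If $x_i>0$, then $\operatorname{sgn}F_i(x)=\operatorname{sgn}(x_i-\xi_i)$. Algorithm 1 uses no other signs. Theorem 3.4 thus gives a globally convergent method whose subproblems all have dimension one, with no symmetry or diagonal dominance assumption.

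**Remark 2.** With exact signs, the iterates do not change when $F_i(x)$ is replaced by $h_i(x)F_i(x)$ for arbitrary positive functions $h_i$. The conclusion of Theorem 3.4, with the constant $\kappa$ of $F$, holds for all these mappings. They need be neither monotone nor continuous.

## 4. Test Problems and the Lower Bound

Fix $\eta\in(0,1/2)$. Throughout this section $n$ is sufficiently large in terms of $\eta$. Put

$$K=\lfloor n^{1/150}\rfloor,\qquad W=\frac2{\eta^2},\qquad \ell=\Big\lfloor\frac{\ln K}{\ln W}\Big\rfloor,\qquad \mu=\frac1{64K^3},$$

and $w_h=\frac14W^{h-\ell}$ for $1\le h\le\ell$. Then $1/K\le w_h\le1/4$.

We first build a fixed point problem with about $K^\ell$ variables, in which small relative errors can conceal every new variable except the next one. We then embed it in $\mathbb R^n$.

**Problem 1 (nested chains).** Let $V$ be the set of words $u=(k_1,\dots,k_h)$ with $1\le h\le\ell$ and letters in $\{1,\dots,K\}$. We call the words *nodes*, and write $|u|=h$ for the depth.

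- A *chain* is a set of $K$ nodes that differ only in the last letter.
- The *parent* $u'$ of a node of depth at least two is obtained by deleting the last letter.
- If the last letter exceeds $1$, then $u^-$ is obtained by decreasing it by one.

Order the nodes lexicographically, except that each word comes after all its extensions. We identify $V$ with $\{1,\dots,|V|\}$ in this order.

Write $[t]=\max\{-1,\min\{1,t\}\}$. For $v\in\mathbb R^V$, define $f_u(v)=v_u-\pi_u(v)$ by induction on the depth, where

$$\pi_u(v)=\begin{cases}1,&\text{if }u=(1),\\ [v_{u^-}],&\text{if the last letter of }u\text{ exceeds }1,\\ \frac\eta2[f_{u'}(v)],&\text{otherwise.}\end{cases}$$

The problem is to find a fixed point of the mapping

$$M(v)_u=v_u-w_{|u|}f_u(v).$$

The vector $\bar v$ that equals $1$ at depth one and $0$ elsewhere is a fixed point.

**Lemma 4.1.** *The mapping $M$ has Lipschitz constant at most $1-2\mu$, and $\|M(0)\|\le1/2$. If $v$ has at most $k$ nonzero entries, then $M(v)$ has at most $\ell(2k+1)$.*

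**Proof.** Let $\Delta$ denote the difference of values at two points. We have

$$2\Delta f_u\Delta v_u=(\Delta f_u)^2+(\Delta v_u)^2-(\Delta\pi_u)^2.$$

Sum this identity over a chain with parent $q$, and use $|\Delta\pi_u|\le|\Delta v_{u^-}|$. This gives

$$2\sum_{\text{chain}}\Delta f_u\Delta v_u\ge\sum_{\text{chain}}(\Delta f_u)^2-\frac{\eta^2}4(\Delta f_q)^2.$$

Here and below, terms containing $q$ are absent at depth one. Each node is the parent of at most one chain, and $w_h\eta^2/4=w_{h-1}/2$. Hence

$$2\sum_uw_{|u|}\Delta f_u\Delta v_u\ge\frac12\sum_uw_{|u|}(\Delta f_u)^2.$$

Since $1/K\le w_h\le1/4$, it follows that

$$\|\Delta M\|^2\le\|\Delta v\|^2-\frac1{4K}\|\Delta f\|^2.$$

Within a chain we also have $|\Delta v_u|\le|\Delta f_q|+\sum_{\text{chain}}|\Delta f|$. By the Cauchy–Schwarz inequality,

$$\|\Delta v\|^2\le2K(K+1)\|\Delta f\|^2\le4K^2\|\Delta f\|^2.$$

Thus $\|\Delta M\|^2\le(1-4\mu)\|\Delta v\|^2$, which proves the first claim.

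The vector $f(0)$ is supported on the words $(1,\dots,1)$, and its entries have modulus at most one. So $\|M(0)\|\le\sum_hw_h\le1/2$.

Finally, there are at most $2k+1$ nodes $u$ with $v_u\ne0$, $v_{u^-}\ne0$ or $u=(1)$. Every node in the support of $M(v)$ is one of these, or is obtained from one of them by appending letters $1$. Q.E.D.

The next lemma shows that the entries of $M(v)$ beyond the first unused node are small compared with the residual.

**Lemma 4.2.** *Suppose that $\hat u\in V$ and $v_u=0$ for all $u\ge\hat u$. Let $u_1,\dots,u_h=\hat u$ be the prefixes of $\hat u$, and let $\mathcal C$ be the union of their chains. Put $\Gamma=\sum_{u>\hat u}|M(v)_u|$. Then*

$$\Gamma\le\eta,\qquad \sum_{u\in\mathcal C}w_{|u|}|f_u(v)|\ge\frac1K+\frac\Gamma\eta. \tag{4.1}$$

**Proof.** Let $u>\hat u$ be a node that is not a prefix of $\hat u$. Then $u$ and all its extensions come after $\hat u$, so $u\ne(1)$. If $u^-$ exists, then $u^-\ge\hat u$ and $f_u(v)=0$. Otherwise the parent $u'$ also comes after $\hat u$ and is not a prefix of it. By induction on the depth, $f_u(v)=0$ in this case too. Therefore

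$$\Gamma=\sum_{i<h}w_i|f_{u_i}(v)|.$$

Since $v_{u_i}=0$, we have $|f_{u_i}(v)|\le1$. Hence $\Gamma\le1/(4(W-1))\le\eta$.

Because $|\pi_u|\le1$, we have $|f_u|\ge|[v_u]-\pi_u|$ for every $u$. Add these inequalities along the chain of $u_i$, from its first node up to $u_i$. The differences $[v_u]-\pi_u$ telescope, and $[v_{u_i}]=0$. So the sum of $|f_u|$ over this chain is at least $1$ if $i=1$, and at least $\frac\eta2|f_{u_{i-1}}|$ if $i\ge2$. Multiply by $w_i$, use $w_i\eta/2=w_{i-1}/\eta$, and sum over $i$. Q.E.D.

**Problem 2 (an NCP in $n$ variables).** Put

$$m=\Big\lfloor\frac n{K\ell}\Big\rfloor\ge K^{148},\qquad \delta=K^{-4},\qquad \gamma=K^{-72},\qquad R=K^{11}.$$

From now on, $\langle\cdot,\cdot\rangle$ and $|\cdot|_q$ on $\mathbb R^n$ are normalized by $m$ instead of $n$. Note that $n/m\le K^2$.

Choose disjoint blocks $B_{h,k}\subset\{1,\dots,n\}$ of size $m$, for $h\le\ell$ and $k\le K$. To a node $u$ of depth $h$ with last letter $k$, assign a vector $a_u$ with entries $\pm1$ on $B_{h,k}$ and $0$ elsewhere. Put $Ev=\sum_uv_ua_u$. We call the family $(a_u)$ *regular* if

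$$\Big|\frac1m\sum_{i=1}^n\prod_{u\in U}(a_u)_i\Big|\le\gamma\quad\text{for every set }U\text{ of two or four nodes.} \tag{4.2}$$

For a regular family, expansion of the powers gives

$$|Ev|_2^2\le\|v\|^2+\gamma\|v\|_1^2,\qquad |Ev|_4^4\le3\|v\|^4+\gamma\|v\|_1^4.$$

If $v$ has at most $K^{34}$ nonzero entries, we thus obtain

$$|Ev|_2^2\le(1+\delta)\|v\|^2,\qquad |Ev|_4^4\le4\|v\|^4. \tag{4.3}$$

The first of these is a restricted isometry estimate in the sense of [3].

Let $P$ be the projection onto the cube $[-R,R]^n$. Define $v(y)\in\mathbb R^V$ by soft thresholding [4]:

$$v(y)_u=\operatorname{sgn}\langle a_u,Py\rangle\cdot\big(|\langle a_u,Py\rangle|-\delta\big)_+.$$

With $x^0=(R,\dots,R)^T$ and $y=x-x^0$, the test mapping is

$$F(x)=y-T(y),\qquad T(y)=PEM(v(y)). \tag{4.4}$$

**Lemma 4.3.** *For a regular family, $F$ satisfies (A) with the above $\mu$ and $L=2$. Moreover, $\Phi=F$ on $\mathbb R^n_+$, and $y^*=x^*-x^0$ satisfies*

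$$\|y^*\|_\infty\le R,\qquad |y^*-E\bar v|_2\le1.$$

**Proof.** We have $|Py|_2\le K^{12}$. Suppose that $k=2K^{32}$ nodes satisfy $|\langle a_u,Py\rangle|>\delta$. Let $\sigma$ carry the signs of these $k$ inner products and vanish elsewhere. By (4.3),

$$k\delta<\langle E\sigma,Py\rangle\le\sqrt{2k}\,K^{12}=k\delta,$$

which is impossible. So $v(y)$ has fewer than $2K^{32}$ nonzero entries. By Lemma 4.1, $M(v(y))$ has at most $K^{33}$. Thus (4.3) applies to these vectors and to their differences.

Soft thresholding is nondecreasing and $1$-Lipschitz. Hence

$$\|\Delta v\|^2\le\langle E\Delta v,\Delta(Py)\rangle\le\sqrt{1+\delta}\,\|\Delta v\|\,|\Delta y|_2. \tag{4.5}$$

It follows that $T$ has Lipschitz constant at most $(1+\delta)(1-2\mu)\le1-\mu$. So $F$ is $\mu$-strongly monotone and $2$-Lipschitz.

The contraction $T$ has a fixed point $y^*$ in the cube, and $x^*=x^0+y^*\ge0$ solves NCP($F$). Since $x^0+T(y)\ge0$, we have $F(x)\le x\le2x$ for $x\ge0$. Therefore $\Phi=F$.

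Let $\bar y=E\bar v$. The blocks are disjoint, so $v(\bar y)=(1-\delta)\bar v$. Since $M(\bar v)=\bar v$, we get $|T(\bar y)-\bar y|_2\le2\delta\sqrt K$. Consequently $|y^*-\bar y|_2\le2\delta\sqrt K/\mu\le1$. Q.E.D.

We now define the approximate values. If $v(y)$ is nonzero at the last node, put $\tilde F(x)=F(x)$. Otherwise, let $\hat u$ be the smallest node such that $v(y)_u=0$ for all $u\ge\hat u$, and put

$$\tilde F(x)=y-P\sum_{u\le\hat u}M(v(y))_u\,a_u. \tag{4.6}$$

**Lemma 4.4.** *For a regular family, $\tilde F$ satisfies (1.3) at every $x\ge0$. If $v(y)$ vanishes at the last node, then $|F(x)|_1\ge1/(2K)$.*

**Proof.** We may assume that $v=v(y)$ vanishes at the last node. In the notation of Lemma 4.2, $|\tilde F(x)-F(x)|_1\le\Gamma$. It therefore suffices to show that

$$|F(x)|_1\ge\max\{\Gamma/\eta,\ 1/(2K)\}. \tag{4.7}$$

Replacing $y$ by $Py$ leaves $v$ and $T(y)$ unchanged and does not increase any $|y_i-T_i(y)|$. So we may assume that $y$ lies in the cube.

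Suppose first that $|y|_2^2\ge2R/\mu$. Then $|y|_2\ge2/\mu$. Since $|T(0)|_2\le1$, strong monotonicity gives

$$R|F(x)|_1\ge\langle F(x),y\rangle\ge\mu|y|_2^2-|y|_2\ge\frac\mu2|y|_2^2\ge R.$$

As $\Gamma\le\eta$, this proves (4.7).

Suppose next that $|y|_2^2<2R/\mu$, and let $z=M(v)$. By (4.5) and Lemma 4.1, $\|z\|\le2\sqrt{R/\mu}=16K^7$. From (4.3) and (4.2) we obtain, for large $K$,

$$|Ez-PEz|_1\le\frac{|Ez|_4^4}{R^3}\le4\cdot16^4K^{-5}\le\delta,$$

$$|\langle a_u,Ez\rangle-z_u|\le\gamma\|z\|_1\le\delta.$$

Also $|\langle a_u,y\rangle-v_u|\le\delta$, and $v_u-z_u=w_{|u|}f_u(v)$. Hence

$$\big|\langle a_u,F(x)\rangle-w_{|u|}f_u(v)\big|\le3\delta\qquad(u\in V).$$

The set $\mathcal C$ has at most $K^2$ nodes, and they belong to distinct blocks. By (4.1),

$$|F(x)|_1\ge\sum_{u\in\mathcal C}|\langle a_u,F(x)\rangle|\ge\frac1K+\frac\Gamma\eta-\frac3{K^2}.$$

This again proves (4.7). Q.E.D.

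By a *method* we mean any procedure that knows $n,\eta,\mu,L,x^0,R$, adaptively chooses points $x\ge0$, receives $\tilde F(x)$ at each of them, and finally outputs a point $\hat x\ge0$. It may use random choices and unlimited computation. Methods based on $\eta$-sign vectors are included, since they can be given $\operatorname{sgn}\tilde F(x)$.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. Let $0<\eta<1/2$, and let $n$ be sufficiently large in terms of $\eta$. Consider a method that makes at most*

$$\exp\Big(\frac{c\ln^2n}{\ln(1/\eta)}\Big) \tag{4.8}$$

*queries. Then there are a mapping $F$ satisfying (A), with $\mu>0$, $\kappa\le n$ and $\|x^0-x^*\|_\infty\le R$, and a mapping $\tilde F$ satisfying (1.3) on $\mathbb R^n_+$, such that with probability at least $3/4$,*

$$\|\hat x-x^*\|>\frac12\|x^0-x^*\|\qquad\text{and}\qquad\frac{\|\Phi(\hat x)\|_1}{n}>\frac2n\,LR. \tag{4.9}$$

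**Proof.** We use Problem 2, for which $\kappa=128K^3\le n$. We have $|V|\ge K^\ell$ and $\ln W\le3\ln(1/\eta)$. For a suitable absolute $c$, the number (4.8) is therefore less than $|V|/2$. We may assume that the method makes exactly $N<|V|/2$ queries.

Choose the nonzero entries of all the vectors $a_u$ independently and uniformly. By Hoeffding's inequality [6], the family fails to be regular with probability at most $4|V|^4\exp(-m\gamma^2/2)$. This tends to zero, since $m\gamma^2\ge K^4$ and $\ln|V|=O(\ln^2K)$.

Consider an auxiliary run of the method. Its $j$-th query is answered by (4.6), after the entries $v(y)_u$ with $u\ge j$ have been replaced by zero. Then $\hat u\le j$, so the answer involves only $a_1,\dots,a_j$. Write the queries of this run as $x^0+y^j$ for $1\le j\le N$, and its output as $x^0+y^{N+1}$.

By induction, $y^j$ depends only on $a_1,\dots,a_{j-1}$ and on the random choices of the method. For $u\ge j$, Hoeffding's inequality gives

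$$\Pr\big\{|\langle a_u,Py^j\rangle|>\delta\big\}\le2\exp\Big(-\frac{m\delta^2}{2R^2}\Big).$$

There are at most $|V|^2$ such pairs $(u,j)$. So, with probability at least $3/4$, the family is regular and

$$v(y^j)_u=0\qquad\text{for all }j\le N+1\text{ and }u\ge j. \tag{4.10}$$

By averaging, we can fix one regular family for which (4.10) holds with probability at least $3/4$ over the choices of the method. When (4.10) holds, the auxiliary run coincides with the true run on $\tilde F$.

It remains to deduce (4.9). Let $y=y^{N+1}$. The depth-one node $(k)$ has number $k|V|/K$. By (4.10), $|\langle a_{(k)},Py\rangle|\le\delta$ for all $k\ge K/2$. The vectors $a_{(k)}$ are orthonormal, and $\langle a_{(k)},E\bar v\rangle=1$. Bessel's inequality and Lemma 4.3 now give

$$|y-y^*|_2\ge|Py-y^*|_2\ge(1-\delta)\sqrt{K/2}-1>\frac12(\sqrt K+1)\ge\frac12|y^*|_2.$$

This is the first inequality in (4.9).

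The vector $v(y)$ also vanishes at the last node. By Lemma 4.4,

$$\frac{\|\Phi(\hat x)\|_1}{n}=\frac mn|F(\hat x)|_1\ge\frac1{2K^3}>\frac{4K^{11}}n=\frac2n\,LR.$$

Q.E.D.

**Remark 3.** Fix $\eta\in(0,1/2)$. Let $N_\eta(\varepsilon)$ be the least number of $\eta$-sign vectors with which a randomized method can guarantee

$$\mathbb E\,\|\Phi(\hat x)\|_1/n\le\varepsilon LR$$

in every dimension, for all problems satisfying (A) and $\|x^0-x^*\|_\infty\le R$. A uniformly chosen iterate of Algorithm 1 gives an upper bound. Theorem 4.5 with $n=\lfloor1/\varepsilon\rfloor$ gives a lower bound. Together they show that

$$\ln N_\eta(\varepsilon)=\Theta\big(\ln^2(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$

Likewise, with such errors no method can halve the distance to the solution of every strongly monotone problem in a number of queries polynomial in $n$ and $\kappa$.

**Remark 4.** We have not optimized the constants, and the parameters (2.4)–(2.5) are not meant for computation. Whether exact signs permit a polynomial bound under assumption (A) alone is not settled here.

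## References

[1] Finding the sink of an acyclic unique sink orientation takes superpolynomial time, preprint, arXiv:2612.37748 (2026).

[2] R. Bañuelos, M. Kwaśnicki, On the $\ell^p$-norm of the discrete Hilbert transform, *Duke Mathematical Journal,* **168** (2019), 471–504.

[3] E.J. Candès, T. Tao, Decoding by linear programming, *IEEE Transactions on Information Theory,* **51** (2005), 4203–4215.

[4] D.L. Donoho, De-noising by soft-thresholding, *IEEE Transactions on Information Theory,* **41** (1995), 613–627.

[5] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming,* **53** (1992), 99–110.

[6] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association,* **58** (1963), 13–30.

[7] K.G. Jamieson, R.D. Nowak, B. Recht, Query complexity of derivative-free optimization, *Advances in Neural Information Processing Systems,* **25** (2012).

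[8] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody,* **12** (1976), 747–756.

[9] D.H. Li, J.P. Zeng, A penalty technique for nonlinear complementarity problems, *Journal of Computational Mathematics,* **16** (1998), 40–50.

[10] C. Lubich, Discretized fractional calculus, *SIAM Journal on Mathematical Analysis,* **17** (1986), 704–719.

[11] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization,* Wiley, 1983.

[12] J.S. Pang, A posteriori error bounds for the linearly-constrained variational inequality problem, *Mathematics of Operations Research,* **12** (1987), 474–484.

[13] K. Taji, M. Fukushima, T. Ibaraki, A globally convergent Newton method for solving strongly monotone variational inequalities, *Mathematical Programming,* **58** (1993), 369–383.

[14] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov, A. Gasnikov, On solving minimization and min-max problems by first-order methods with relative error in gradients, preprint, arXiv:2503.06628 (2025).

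[15] M.N. Vrahatis, Solving systems of nonlinear equations using the nonzero value of the topological degree, *ACM Transactions on Mathematical Software,* **14** (1988), 312–329.

[16] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems,* **29** (2016).

[17] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM Journal on Control,* **6** (1968), 89–108.

[18] G. Zhang, X. Bao, L. Lessard, R. Grosse, A unified analysis of first-order methods for smooth games via integral quadratic constraints, *Journal of Machine Learning Research,* **22** (2021); arXiv:2009.11359.
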